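\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bn}{\bm{n}}
\newcommand{\dvg}{\operatorname{div}}
\newcommand{\Hdiv}{H(\mathrm{div})}
\newcommand{\Hcurl}{H(\mathrm{curl})}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\Ap}{\mathsf{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title[Sharp robustness thresholds for first-reduce AMLI]{Sharp robustness thresholds for linear first-reduce AMLI in $\Hdiv$ and planar $\Hcurl$}
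\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The limits of coefficient robustness are determined for the linear algebraic multilevel iteration (AMLI) with first-reduce splitting. The problem is $(\alpha\bu,\bv)+(\beta\dvg\bu,\dvg\bv)$, discretized by lowest order Raviart--Thomas elements on uniform cubic meshes in dimension $d\ge2$. The scalar coefficients need not be resolved by any coarse mesh: $\beta\ge0$ is arbitrary, and $\alpha$ lies in a dyadic Muckenhoupt class $\Ap_p$. Under the usual admissibility conditions on polynomials and pivot blocks, every $\alpha\in\Ap_p$ admits a $W$-cycle with bounded condition number if and only if $p\le2$. Every $\alpha\in\Ap_p$ admits some cycle with linear cost and bounded condition number if and only if $p\le4-2/d$. These two lower bounds hold even if the polynomials and the face aggregates are adapted to the coefficients. For $\Ap_2$ characteristic at most $Q$, with standard aggregates and standard normalization, the best multiplicative $W$-cycle has worst-case condition number of exact order $Q^3$, whereas degree three gives exact order $Q$.
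\end{abstract}

\maketitle

\section{Introduction}
\label{sec:Intro}

We study preconditioners for the finite element matrices of the bilinear form
\begin{equation}\label{eq:form}
\mA(\bu,\bv):=(\alpha\bu,\bv)+(\beta\dvg\bu,\dvg\bv),\qquad \bu,\bv\in H(\Omega,\mathrm{div}).
\end{equation}
Here $\Omega\subset\R^d$, $d\ge2$, is a cube, and $\alpha>0$ and $\beta\ge0$ are integrable scalar functions. For $d=2$ a rotation of the fields turns the divergence into the scalar curl, so all results apply to planar $\Hcurl$ problems as well. The form arises in models of porous media flow, where $\alpha$ is the reciprocal permeability, and in eddy current models. In both settings the coefficients often vary on scales that no coarse mesh resolves.

For constant coefficients, multigrid \cite{AFW} and auxiliary space \cite{HX} preconditioners are uniform in the mesh size and in $\alpha$ and $\beta$. Much less is known for variable coefficients. Kraus et al.\ \cite[Section~1.2]{KLLMZ} ask whether any of the known multigrid algorithms for the weighted $\Hdiv$ problem converges uniformly when discontinuities are not aligned with the coarsest mesh. They also recall experiments in which AMLI loses its robustness in that situation. Spectral coarse spaces \cite{KSA,KSW} give two-level bounds for general coefficients, with a coarse dimension that is decided by local eigenproblems. For scalar diffusion, unresolved variation has been measured by Muckenhoupt's classes. Griebel, Scherer and Schweitzer \cite{GSS} obtained uniform norm equivalences for $\Ap_1$ weights, and Chen et al.\ \cite{CNOS} proved multigrid convergence, with a logarithmic loss, for $\Ap_2$ weights.

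The AMLI method of Axelsson and Vassilevski \cite{AV89,AV90} stabilizes a recursive block factorization by matrix polynomials; for the additive form see \cite{Ax99}. The first-reduce splitting \cite{BMN} was carried over to planar Raviart--Thomas elements by Kraus and Tomar \cite{KT}. Tomar \cite{Tomar} proved that, for constant $\alpha$ and $\beta$, its constant $\gamma$ in the strengthened Cauchy--Bunyakowski--Schwarz (CBS) inequality satisfies $\gamma^2<3/8$ for $d=2$ and $\gamma^2<1/2$ for $d=3$ on all levels. Hence a $W$-cycle is of optimal order, that is, it has bounded condition number and linear cost. The experiments in \cite{Tomar} also cover jumps aligned with the coarsest mesh. Vassilevski \cite{Vas92} replaced the CBS constant by a bound over a fixed number of consecutive levels, and hypotheses of one of these two kinds also underlie the later analysis in \cite{NHH}.

In this paper we determine how far the optimality result of \cite{Tomar} extends. We keep its uniform meshes, allow every $\beta\ge0$, and let $\alpha$ range over the dyadic class $\Ap_p$. For linear AMLI methods that are admissible in the sense of Section~\ref{sec:Proc}, we prove the following.
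\begin{enumerate}
\item Polynomials of degree $\nu\ge2$ can stabilize the method for every $\alpha\in\Ap_p$ if and only if $p\le2+\frac2d\log_2\frac\nu2$. For the $W$-cycle the threshold is $p=2$ in every dimension.
\item If the degree may vary with the level, optimal order is attainable for every $\alpha\in\Ap_p$ if and only if $p\le4-2/d$.
\item For $\Ap_2$ characteristic at most $Q$, the best multiplicative $W$-cycle with the aggregates and normalization of \cite{Tomar} has worst-case condition number of order $Q^3$. With degree three the order is $Q$.
\end{enumerate}
The first two thresholds are the same for the additive and the multiplicative form. They are attained by the splitting of \cite{Tomar} with a diagonal pivot preconditioner, and coefficient-dependent aggregates cannot raise them. We know of no earlier sharp result of this kind for \eqref{eq:form}. The positive statements cannot be derived from a uniform CBS bound, since $\gamma$ can tend to one already for $\alpha=1$ (Example~\ref{ex:jump}).

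Two ingredients of the upper bound are classical. Controlling a hierarchical method by the growth of the interpolation operators goes back to Yserentant \cite{Ys}, and for AMLI to \cite{Vas92}. Restoring a divergence by local corrections, level by level, is a device from multilevel methods for mixed problems \cite{EW}.

Section~\ref{sec:FE} introduces the spaces and the coefficient classes. Section~\ref{sec:AMLI} describes the method, develops the upper and lower estimates, and ends with the main results, Theorems~\ref{thm:main} and~\ref{thm:cubic}. Section~\ref{sec:Alg} comments on the implementation, Section~\ref{sec:Ex} gives examples, and Section~\ref{sec:Concl} concludes.

\section{Finite element discretization}
\label{sec:FE}

\subsection{Raviart--Thomas spaces}

Let $\Omega=(0,n_0)^d$ with a fixed integer $n_0\ge1$, and let $\mT_\ell$ be its partition into closed cubes of side $h_\ell=2^{-\ell}$. The finest level is $L\ge1$, and $h=h_L$. The set of faces of $\mT_\ell$ is $\mF_\ell$, and $\bn_F$ is the coordinate unit vector normal to a face $F$. The space $\mV_\ell\subset H(\Omega,\mathrm{div})$ consists of the fields whose $i$th component is, on each element, an affine function of $x_i$ alone. Boundary conditions are natural. We put $N_\ell=\dim\mV_\ell$ and $N=N_L$.

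The mean of $g$ over a cube or face $U$ is denoted by $\langle g\rangle_U$. The degrees of freedom (DOF) of $\mV_\ell$ are $v_F:=\langle\bv\cdot\bn_F\rangle_F$, $F\in\mF_\ell$, and a field is identified with its vector of DOF. The interpolant $I_\ell\bv\in\mV_\ell$ has the same DOF on $\mF_\ell$ as $\bv$, and $\dvg I_\ell\bv$ is the elementwise mean of $\dvg\bv$. For a symmetric matrix $S$ we write $S[y]=y^TSy$. Likewise $\mA[\bv]=\mA(\bv,\bv)$, and $\mA_K$ is the contribution of a cube $K$ to $\mA$. Finally, $\alpha(K)=\int_K\alpha$ and $\|\bv\|_{\alpha,K}^2=\int_K\alpha|\bv|^2$, where $K$ is omitted from the norm if it is the whole domain.

The lower bounds use discrete vortices. For a vertex $z$ of $\mT_\ell$ and $H=h_\ell$, write $x=z+Ht$ and set
\[
\psi=H^{2-d}(1-|t_1|)_+(1-|t_2|)_+\prod_{i\ge3}\mathbf 1_{(0,1)}(t_i),\qquad
\bw_{z,\ell}=(-\partial_{x_2}\psi,\partial_{x_1}\psi,0,\dots,0)\big|_\Omega .
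\]
This field belongs to $\mV_\ell$ and is divergence free. Its flux is $\pm1$ through the faces that contain $z+\{0\}^2\times[0,H]^{d-2}$, of which there are at most four, and zero through all other faces. Consequently
\begin{equation}\label{eq:vortex}
I_\ell\bw_{z,L}=\bw_{z,\ell},\qquad
\bw_{z,\ell}=H^{1-d}(1-t_1,\,t_2-1,\,0,\dots,0)\ \text{ on } z+[0,H]^d .
\end{equation}
For $K\in\mT_\ell$, $\bv\in\mV_L$ and a Lipschitz function $\phi$ on $K$, Green's formula and the Cauchy--Schwarz inequality give, with the convention $0/0=0$,
\begin{equation}\label{eq:dual}
\Big(\int_{\partial K}\phi\,\bv\cdot\bn\Big)^2\le\mA_K[\bv]\int_K\Big(\frac{|\nabla\phi|^2}{\alpha}+\frac{\phi^2}{\beta}\Big).
\end{equation}

\subsection{Coefficient classes}

For $1<p<\infty$, the dyadic Muckenhoupt class $\Ap_p$ consists of the weights with finite characteristic
\begin{equation}\label{eq:Ap}
[\alpha]_p:=\sup_{\ell\ge0}\ \max_{K\in\mT_\ell}\ \langle\alpha\rangle_K\,\big\langle\alpha^{-1/(p-1)}\big\rangle_K^{\,p-1}.
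\end{equation}
We have $1\le[\alpha]_p\le\sup\alpha/\inf\alpha$. A coefficient that is constant on each element of $\mT_0$ has $[\alpha]_p=1$, whatever its jumps. The class also contains weights of infinite contrast inside an element. Indeed, $|x|^a$ satisfies the Muckenhoupt condition over all cubes of $\R^d$ if and only if $-d<a<d(p-1)$, see \cite[Section~7.1]{Gr}. By the one-dimensional case, $x_1^s\in\Ap_p$ for $0\le s<p-1$.

The exponent that governs all our results is the increasing function
\begin{equation}\label{eq:sigma}
\sigma=\sigma(p):=\max\{p,\ 2+d(p-2)\}.
\end{equation}
The letters $c$ and $C$ denote positive constants that depend only on $d$, $n_0$, $p$ and on any parameters shown in parentheses.

\section{Algebraic multilevel iteration}
\label{sec:AMLI}

We describe the method of \cite[Sections~3 and~4]{Tomar} in terms of quadratic forms, with more freedom in the aggregates and in the polynomials.

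\subsection{Hierarchical splitting}

Let $A^{(L)}$ be the matrix of $\mA$ on $\mV_L$, and suppose that $A^{(\ell)}$ is known for some $\ell\ge1$. The cubes of $\mT_{\ell-1}$ are the macro-elements. The interior space $\mB_\ell$ consists of the fields in $\mV_\ell$ whose normal component vanishes on all faces of $\mT_{\ell-1}$.

An \emph{aggregate} on $F\in\mF_{\ell-1}$ is a function $\xi_F$ with mean one that is constant on each of the $2^{d-1}$ subfaces. The \emph{standard} aggregates, which are those of \cite{Tomar}, are $\xi_F=1$. Every $\bv\in\mV_\ell$ satisfies $\bv\cdot\bn_F=v_F\xi_F+\delta$ on $F$, where $\delta$ has mean zero on $F$ and takes a value $\delta_f$ on each subface $f$. The hierarchical coordinates of $\bv$ are the DOF $y_0$ inside the macro-elements, the coordinates $y_1$ of the \emph{differences} $\delta$, and $y_2=I_{\ell-1}\bv$.

The first-reduce step eliminates $y_0$ exactly:
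\begin{equation}\label{eq:FR}
A^{(\ell)}[\bv]=R^{(\ell)}[\bv]+B[y_1,y_2],\qquad B[y_1,y_2]:=\min_{\bb\in\mB_\ell}A^{(\ell)}[\bv+\bb].
\end{equation}
Thus $R^{(\ell)}[\bv]$ is the energy of the $A^{(\ell)}$-orthogonal projection of $\bv$ onto $\mB_\ell$. The Schur complement $B$ has blocks $B_{ij}$, $i,j\in\{1,2\}$, and the coarse matrix is $A^{(\ell-1)}:=B_{22}$. We suppress the level in the notation for blocks.

\begin{lemma}\label{lem:coarse}
Let $0\le\ell\le L$.
\begin{enumerate}
\item[(a)] There are functions $\zeta_F$ with mean one on the faces $F\in\mF_\ell$ such that each $\bv\in\mV_\ell$ has an extension $\tilde\bv\in\mV_L$ with $\tilde\bv\cdot\bn_F=v_F\zeta_F$ on all $F\in\mF_\ell$ and $A^{(\ell)}[\bv]=\mA[\tilde\bv]$.
\item[(b)] For standard aggregates, $\zeta_F=1$ and
$A^{(\ell)}[\bv]=\min\big\{\mA[\bv+\bb_{\ell+1}+\dots+\bb_L]:\bb_j\in\mB_j\big\}$.
\end{enumerate}
\end{lemma}

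\begin{proof}
Both claims are trivial for $\ell=L$, and we descend by induction. Let $\bv\in\mV_{\ell-1}$. By \eqref{eq:FR}, $A^{(\ell-1)}[\bv]=A^{(\ell)}[\bv']$ for some $\bv'\in\mV_\ell$ with $\bv'\cdot\bn_F=v_F\xi_F$ on all $F\in\mF_{\ell-1}$. The extension of $\bv'$ proves (a), with $\zeta_F=\xi_F\zeta_f$ on each subface $f$. For standard aggregates, $\bv$ itself has $y_1=0$ as an element of $\mV_\ell$. Hence $A^{(\ell-1)}[\bv]=\min_{\bb\in\mB_\ell}A^{(\ell)}[\bv+\bb]$, which gives (b).
\end{proof}

\subsection{The AMLI procedure}
\label{sec:Proc}

Put $M^{(0)}=A^{(0)}$ and $X^{(\ell)}=(M^{(\ell)})^{-1}A^{(\ell)}$. For $\ell\ge1$ the multiplicative and the additive preconditioner are given by
\begin{subequations}\label{eq:M}
\begin{align}
M^{(\ell)}[\bv]&=R^{(\ell)}[\bv]+C_{11}[y_1+C_{11}^{-1}B_{12}y_2]+C_{22}[y_2],\label{eq:Mmult}\\
M^{(\ell)}[\bv]&=R^{(\ell)}[\bv]+C_{11}[y_1]+C_{22}[y_2],\label{eq:Madd}
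\end{align}
\end{subequations}
respectively, where $C_{11}$ is a symmetric preconditioner for $B_{11}$. We count coarsening steps from the finest level. Step $k$ leads from level $L-k+1$ to level $L-k$, and it uses a polynomial $q_k$ of degree $\nu_k-1$:
\[
C_{22}^{-1}=q_k\big(X^{(L-k)}\big)\big(M^{(L-k)}\big)^{-1}.
\]
We call $\nu_k$ the \emph{degree} of the step, since it is the degree of the stabilization polynomial $1-xq_k(x)$. A $W$-cycle has all $\nu_k\le2$. If $\bv=\sum_\lambda\bv_\lambda$ is the expansion of $\bv\in\mV_{L-k}$ in the eigenspaces of $X^{(L-k)}$, which are $A^{(L-k)}$-orthogonal, then
\begin{equation}\label{eq:spec}
C_{22}[\bv]=\sum_\lambda\frac{A^{(L-k)}[\bv_\lambda]}{\lambda q_k(\lambda)},\qquad
M^{(L-k)}[\bv]=\sum_\lambda\frac{A^{(L-k)}[\bv_\lambda]}{\lambda}.
\end{equation}

A method is \emph{admissible} if $C_{11}\ge B_{11}$ on all levels and there is $\Lambda\ge1$ such that, for all $k$ and $0<x\le\Lambda$,
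\begin{equation}\label{eq:adm}
0<xq_k(x)\le\Lambda\ \text{ in case \eqref{eq:Mmult}},\qquad
0<xq_k(x)\le\Lambda-1\ \text{ in case \eqref{eq:Madd}}.
\end{equation}
In the multiplicative case, $\Lambda=1$ is the standard normalization \cite[(3.7)]{Tomar}. We write $\varkappa$ for the spectral condition number of $X^{(L)}$. Level $L-k$ is visited $\nu_1\cdots\nu_k$ times, so the work of one cycle is measured by
\[
\mW:=\sum_{k=0}^L\nu_1\cdots\nu_k\,N_{L-k}.
\]
For $\bu\in\mV_L$ we abbreviate $\Phi_k:=M^{(L-k)}[I_{L-k}\bu]$.

\begin{lemma}\label{lem:basic}
For an admissible method, $M^{(\ell)}$ is positive definite, $A^{(\ell)}\le\Lambda M^{(\ell)}$, and $X^{(\ell)}\bb=\bb$ for $\bb\in\mB_\ell$. In particular,
\begin{equation}\label{eq:kappa}
\max_{\bu\ne0}\Phi_0/\mA[\bu]\le\varkappa\le\Lambda\max_{\bu\ne0}\Phi_0/\mA[\bu].
\end{equation}
Moreover, $\bar\omega_k:=\max_{[0,\Lambda]}q_k\le\nu_k^2$, and
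\begin{equation}\label{eq:descent}
\Phi_0\ge\Phi_k/(\bar\omega_1\cdots\bar\omega_k),\qquad 1\le k\le L.
\end{equation}
\end{lemma}

\begin{proof}
The spectrum of $X^{(0)}=I$ lies in $(0,\Lambda]$. Suppose that this holds for $X^{(\ell-1)}$. In the multiplicative case, \eqref{eq:spec} gives $B_{22}\le\Lambda C_{22}$, and
\[
B[y_1,y_2]\le C_{11}[y_1]+2y_1^TB_{12}y_2+B_{22}[y_2]\le C_{11}[y_1+C_{11}^{-1}B_{12}y_2]+B_{22}[y_2].
\]
In the additive case, $B_{22}\le(\Lambda-1)C_{22}$ and $B[y_1,y_2]\le\Lambda B_{11}[y_1]+\frac{\Lambda}{\Lambda-1}B_{22}[y_2]$. In both cases $A^{(\ell)}\le\Lambda M^{(\ell)}$, which completes the induction. The form $M^{(\ell)}-A^{(\ell)}$ depends only on $(y_1,y_2)$, so its matrix annihilates $\mB_\ell$. Hence $1\le\lambda_{\max}(X^{(L)})\le\Lambda$, and \eqref{eq:kappa} follows.

By Markov's inequality \cite[Section~5.1]{BE}, a polynomial of degree $\nu$ that is bounded by one in modulus on $[-1,1]$ has its derivative bounded there by $\nu^2$. Since $xq_k(x)$ maps $[0,\Lambda]$ into itself, its derivative is at most $\nu_k^2$ on that interval. It vanishes at zero, so $q_k\le\nu_k^2$. Finally, \eqref{eq:M} and \eqref{eq:spec} give $\Phi_{k-1}\ge C_{22}[I_{L-k}\bu]\ge\Phi_k/\bar\omega_k$.
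\end{proof}

\subsection{Local analysis and the upper bound}
\label{sec:Local}

In this subsection the aggregates are standard. For $1\le\ell\le L$ define
\[
E_\ell(\bv):=\sum_{G\in\mT_{\ell-1}}\alpha(G)\max_{f\in\mF_\ell,\ f\subset G}v_f^2,\qquad
D[y_1]:=\sum_{G\in\mT_{\ell-1}}\alpha(G)\sum_{f\in\mF_\ell,\ f\subset\partial G}\delta_f^2 .
\]
Neither quantity involves $\beta$, and $E_\ell(\bu)=E_\ell(I_\ell\bu)$ for $\bu\in\mV_L$.

\begin{lemma}\label{lem:bubble}
For each $\bv\in\mV_\ell$ there is $\bb\in\mB_\ell$ with $\dvg\bb=\dvg(\bv-I_{\ell-1}\bv)$ and
\[
\|\bb\|_\alpha^2+\|\bv\|_\alpha^2+\|I_{\ell-1}\bv\|_\alpha^2+D[y_1]\le C E_\ell(\bv).
\]
Furthermore, $B_{11}\le c_dD$. Both constants depend only on $d$.
\end{lemma}

\begin{proof}
Fix a macro-element $G$, and let $V$ be the largest modulus of a DOF of $\bv$ in $G$. The function $g=\dvg(\bv-I_{\ell-1}\bv)$ is constant on each of the $2^d$ children of $G$, has mean zero on $G$, and satisfies $|g|\le CV/h_\ell$. The children are connected through interior faces. Routing fluxes along a spanning tree of these connections gives an interior field $\bb$ on $G$ with $\dvg\bb=g$ and DOF bounded by $CV$. The DOF of $I_{\ell-1}\bv$ on $G$ are bounded by $V$, and $|\delta_f|\le2V$. On any element, a Raviart--Thomas field is bounded by $\sqrt d$ times the largest modulus of its DOF. Summation over $G$ proves the first claim.

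Now take $\bv$ with $y_0=0$ and $y_2=0$. Then $\bv-\bb$ is divergence free, and Lemma~\ref{lem:coarse}(b) gives
$B_{11}[y_1]\le A^{(\ell)}[\bv-\bb]\le\|\bv-\bb\|_\alpha^2\le CE_\ell(\bv)\le CD[y_1]$.
\end{proof}

We fix such a constant $c_d$. An admissible method is called \emph{standard} if it uses the standard aggregates and $B_{11}\le C_{11}\le c_dD$ on all levels. Both $C_{11}=B_{11}$ and $C_{11}=c_dD$ are allowed.

\begin{lemma}\label{lem:trace}
Let $[\alpha]_p\le Q$, and put
\begin{equation}\label{eq:rho}
\eta=(2^pQ)^{-1/(p-1)},\qquad \rho=2^\sigma(1-\eta)^{p-1}.
\end{equation}
Then $2\le\rho<2^\sigma$, and for all $\beta\ge0$ and $\bu\in\mV_L$,
\begin{subequations}
\begin{alignat}{2}
E_\ell(\bu)&\le CQ\rho^{L-\ell}\|\bu\|_\alpha^2,&\qquad&1\le\ell\le L,\label{eq:trace}\\
A^{(\ell)}[I_\ell\bu]&\le CQ\rho^{L-\ell}\mA[\bu],&&0\le\ell\le L.\label{eq:stab}
\end{alignat}
\end{subequations}
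\end{lemma}

\begin{proof}
The bounds on $\rho$ follow from $0<\eta<1/2$ and $\sigma\ge p$. Let $\mu=\alpha^{-1/(p-1)}$ and $\mu(U)=\int_U\mu$. If $U'$ is one half of a mesh cube $U$, then H\"older's inequality and \eqref{eq:Ap} give
\[
(|U|/2)^p\le\alpha(U)\mu(U')^{p-1}\le Q|U|^p\big(\mu(U')/\mu(U)\big)^{p-1},
\]
that is, $\mu(U')\ge\eta\mu(U)$.

Let $k=L-\ell$, $G\in\mT_{\ell-1}$ and $F\in\mF_\ell$ with $F\subset G$. Choose a child $K$ of $G$ that has $F$ as a face. Let $S$ be the layer formed by the $n=2^{k(d-1)}$ elements $T\in\mT_L$ in $K$ that have a face $f(T)\subset F$. It is obtained from $K$ in $k$ steps, each of which removes from every cube of the current layer the half that is farther from $F$. Therefore
\begin{equation}\label{eq:layer}
\mu(S)\le(1-\eta)^k\mu(G).
\end{equation}

The functional $\langle|\bu|^{2/p}\rangle_T^{p/2}$ is continuous, positively homogeneous, and positive for $\bu\ne0$ on the finite dimensional local space. By compactness and scaling it dominates $c|u_{f(T)}|$. H\"older's inequality then yields
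\[
u_{f(T)}^2\le C\big\langle|\bu|^{2/p}\big\rangle_T^{\,p}\le Ch^{-dp}\,\|\bu\|_{\alpha,T}^2\,\mu(T)^{p-1}.
\]
Since $u_F=n^{-1}\sum_{T\subset S}u_{f(T)}$, the Cauchy--Schwarz inequality gives
\[
u_F^2\le Cn^{-2}h^{-dp}\|\bu\|_{\alpha,G}^2\sum_{T\subset S}\mu(T)^{p-1}
\le Cn^{-2+(2-p)_+}h^{-dp}\|\bu\|_{\alpha,G}^2\,\mu(S)^{p-1}.
\]
The last step uses the superadditivity of $x\mapsto x^{p-1}$ if $p\ge2$, and its concavity if $p\le2$. We multiply by $\alpha(G)$, and use \eqref{eq:layer} and $\alpha(G)\mu(G)^{p-1}\le Q(2^{k+1}h)^{dp}$. Because
\[
dp-2(d-1)+(d-1)(2-p)_+=\sigma,
\]
the result is $\alpha(G)u_F^2\le CQ\rho^k\|\bu\|_{\alpha,G}^2$. Summation over $G$ proves \eqref{eq:trace}.

For \eqref{eq:stab} we may assume $\ell<L$. For $j>\ell$ let $\bb_j\in\mB_j$ be the field that Lemma~\ref{lem:bubble} associates with $I_j\bu$, and put $\hat\bu=I_\ell\bu+\bb_{\ell+1}+\dots+\bb_L$. The divergences telescope, so $\dvg\hat\bu=\dvg\bu$. Thus $\mA[\hat\bu]$ and $\mA[\bu]$ have the same $\beta$-term. Since $\rho\ge2$,
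\[
\|\hat\bu\|_\alpha\le C\sum_{j=\ell+1}^LE_j(\bu)^{1/2}\le C\big(Q\rho^{L-\ell}\big)^{1/2}\|\bu\|_\alpha .
\]
By Lemma~\ref{lem:coarse}(b), $A^{(\ell)}[I_\ell\bu]\le\mA[\hat\bu]$, and \eqref{eq:stab} follows.
\end{proof}

\begin{proposition}\label{prop:upper}
Consider a standard method with $\omega_k:=q_k(0)>0$, and let $\theta\ge0$ satisfy
\begin{equation}\label{eq:theta}
\frac1{xq_k(x)}\le\frac1{\omega_kx}+\theta,\qquad 0<x\le\Lambda,\quad 1\le k\le L.
\end{equation}
If $[\alpha]_p\le Q$, then for every $\beta\ge0$,
\[
\varkappa\le C\Lambda(1+\theta)\,Q\sum_{k=0}^L\frac{\rho^k}{\omega_1\cdots\omega_k}.
\]
\end{proposition}

Each admissible polynomial with $q(0)>0$ satisfies \eqref{eq:theta} for a finite $\theta$, because the function $(q(0)-q(x))/(xq(x)q(0))$ extends continuously to $[0,\Lambda]$.

\begin{proof}
Let $\ell=L-k\ge1$, and let $y_1,y_2$ be the coordinates of $I_\ell\bu$. From $B_{21}C_{11}^{-1}B_{12}\le B_{21}B_{11}^{-1}B_{12}\le B_{22}$ we see that the middle term in either line of \eqref{eq:M} is at most $2c_dD[y_1]+2B_{22}[y_2]$. By \eqref{eq:spec} and \eqref{eq:theta}, $C_{22}[y_2]\le\Phi_{k+1}/\omega_{k+1}+\theta B_{22}[y_2]$. Hence, by Lemmas~\ref{lem:bubble} and~\ref{lem:trace},
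\begin{align*}
\Phi_k&\le A^{(\ell)}[I_\ell\bu]+2c_dD[y_1]+(2+\theta)A^{(\ell-1)}[I_{\ell-1}\bu]+\Phi_{k+1}/\omega_{k+1}\\
&\le C(1+\theta)Q\rho^k\mA[\bu]+\Phi_{k+1}/\omega_{k+1}.
\end{align*}
Also $\Phi_L=A^{(0)}[I_0\bu]\le CQ\rho^L\mA[\bu]$. We iterate the recursion and apply \eqref{eq:kappa}.
\end{proof}

\subsection{Lower bounds}

A vortex around a zero of $\alpha$ has little energy, while its coarse interpolant tends to have much more. An aggregate could be concentrated near one such zero. However, it cannot serve two zeros at opposite sides of the same face.

\begin{proposition}\label{prop:lower}
Let $a\ge0$, $1\le k\le L$, $j=L-k$, $\alpha=\operatorname{dist}(x,h_j\Z^d)^a$ and $\beta=1$. If $a<d(p-1)$, then $[\alpha]_p\le C(a)$. For every admissible method, with arbitrary aggregates, at least $2^{-d}\,\#\mT_j$ eigenvalues of $X^{(L)}$ do not exceed
\[
C(a)\,\Lambda\,\bar\omega_1\cdots\bar\omega_k\;2^{-(a+2-d)k}.
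\]
For $j=0$ the weight is independent of $L$, and
\begin{equation}\label{eq:lower}
\varkappa\ge c(a)\,\frac{2^{(a+2-d)L}}{\bar\omega_1\cdots\bar\omega_L}\ge c(a)\,\frac{2^{(a+2-d)L}}{(\nu_1\cdots\nu_L)^2}.
\end{equation}
\end{proposition}

\begin{proof}
Put $H=h_j$. On a mesh cube of side at most $H/2$, the weight equals $|x-z|^a$ for a single lattice point $z$. On larger mesh cubes, by symmetry, the means in \eqref{eq:Ap} are those over $[0,H/2]^d$. This bounds $[\alpha]_p$.

Let $K=z+[0,H]^d\in\mT_j$, with coordinates $x=z+Ht$. Let $F$ be its face $\{t_1=0\}$, and put $z'=z+H\bm e_2$. On $\partial K$, the normal component of $\bw_{z,j}$ is supported on $F\cup\{t_2=0\}$, and that of $\bw_{z',j}$ on $F\cup\{t_2=1\}$. Both fields have flux $\pm1$ through $F$. Let $\phi=\min\{1,(3t_2-1)_+\}$. With $\zeta_F$ from Lemma~\ref{lem:coarse}(a),
\[
\langle\zeta_F\phi\rangle_F+\langle\zeta_F(1-\phi)\rangle_F=1 .
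\]
If the first term is at least $1/2$, we set $z_K=z$ and $\phi_K=\phi$. Otherwise we set $z_K=z'$ and $\phi_K=1-\phi$. In both cases $\langle\zeta_F\phi_K\rangle_F\ge1/2$, and $\phi_K$ vanishes on the second face of $K$ that is crossed by $\bw_{z_K,j}$. Since $\alpha\ge(H/3)^a$ on the support of $\nabla\phi_K$, and $H\le1$,
\begin{equation}\label{eq:test}
\int_K\big(\alpha^{-1}|\nabla\phi_K|^2+\phi_K^2\big)\le3^{a+1}H^{d-2-a}+H^d\le C(a)H^{d-2-a}.
\end{equation}

Now let $K$ run through the cubes with $z\in2H\Z^d$. They are pairwise disjoint, and there are at least $2^{-d}\#\mT_j$ of them. Let $\bu=\sum_Ks_K\bw_{z_K,L}$ with real $s_K$. The summands are divergence free, and their supports do not overlap. Hence
\[
\mA[\bu]\le C(a)\,h^{a+2-d}\sum_Ks_K^2 .
\]
By \eqref{eq:vortex}, $\bv:=I_j\bu=\sum_Ks_K\bw_{z_K,j}$. Only the term with index $K$ has flux through the faces of $K$, because no other chosen vertex lies in $K$. The extension of Lemma~\ref{lem:coarse}(a) therefore satisfies $|\int_{\partial K}\phi_K\tilde\bv\cdot\bn|\ge|s_K|/2$. From \eqref{eq:dual} and \eqref{eq:test} we obtain
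\[
A^{(j)}[I_j\bu]\ge\sum_K\mA_K[\tilde\bv]\ge c(a)H^{a+2-d}\sum_Ks_K^2\ge c(a)\,2^{(a+2-d)k}\mA[\bu].
\]
By Lemma~\ref{lem:basic}, $\Phi_k\ge A^{(j)}[I_j\bu]/\Lambda$. The statement on eigenvalues now follows from \eqref{eq:descent} and the min-max principle. For $j=0$ we have $\Phi_L=A^{(0)}[I_0\bu]$, so $\Lambda$ does not enter, and \eqref{eq:kappa} gives \eqref{eq:lower}.
\end{proof}

For $p\le2$ we use a layer in place of a vortex.

\begin{proposition}\label{prop:layer}
Let $0\le s<1$ and $\alpha=x_1^s$. Let $\beta=0$ for $x_2<1/2$ and $\beta=1$ elsewhere. Every admissible method with standard aggregates satisfies
\[
\varkappa\ge\frac{1-s}{256}\;\frac{2^{(1+s)L}}{\bar\omega_1\cdots\bar\omega_L}.
\]
\end{proposition}

\begin{proof}
Let $\bu=(1-x_1/h)_+\,\bm e_1$ on $[0,1]\times[0,\frac12]\times[0,1]^{d-2}$, and $\bu=0$ elsewhere. Then $\bu\in\mV_L$ and $\mA[\bu]\le h^{1+s}$. The only nonzero DOF of $I_0\bu$ is $1/2$, on the face $\{0\}\times[0,1]^{d-1}$. We apply \eqref{eq:dual} on $K=[0,1]^d$ to the extension of $I_0\bu$, with $\phi=(x_2-\frac12)_+$. The boundary integral has modulus $1/16$, and the volume integral is $\frac1{2(1-s)}+\frac1{24}\le\frac1{1-s}$. Thus $A^{(0)}[I_0\bu]\ge(1-s)/256$, and Lemma~\ref{lem:basic} applies.
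\end{proof}

At the endpoint $p=2$ we also need to know that a fixed share of the energy of a coarse vortex lies in the interior space.

\begin{lemma}\label{lem:share}
There is an integer $m=m(d)\ge1$ with the following property. Let the aggregates be standard, $\beta=1$, $1\le\ell\le L$, $H=h_\ell$ and $0<\bar\alpha\le2^{-m}$. Suppose that $\alpha\le\bar\alpha$ on $[0,2H]^d$, with equality on $[0,2H]^d\setminus[0,2^{-m}H]^d$. Then
\[
R^{(\ell)}[\bw_{0,\ell}]\ge\tfrac1{40}\,\bar\alpha H^{2-d}.
\]
\end{lemma}

\begin{proof}
On the unit cube, $\hat\bw=(1-t_1,t_2-1,0,\dots,0)$ is the gradient of $\chi=t_1-t_1^2/2-t_2+t_2^2/2$, and $\int|\hat\bw|^2=2/3$. Put $\hat\phi=\chi\min\{1,(2^m|t|_\infty-1)_+\}$. This function vanishes on $[0,2^{-m}]^d$ and equals $\chi$ outside $[0,2^{1-m}]^d$. Since $|\chi|\le|t|_\infty$, we have $|\hat\phi|\le1$ and $|\nabla\hat\phi|\le2+\sqrt2$. Hence $J_1=\int\hat\bw\cdot\nabla\hat\phi$ and $J_2=\int|\nabla\hat\phi|^2$ both tend to $2/3$ as $m\to\infty$. We fix $m$ so that $J_1^2/(J_2+2^{-m})\ge13/20$.

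Let $\bw=\bw_{0,\ell}$, $K=[0,H]^d$ and $\phi(x)=\hat\phi(x/H)$. By Lemma~\ref{lem:coarse}, the extension of $\bw$ has the same normal trace on $\partial K$ as $\bw$. By \eqref{eq:vortex} and Green's formula, $\int_{\partial K}\phi\,\bw\cdot\bn=J_1$. The volume integral in \eqref{eq:dual} is at most $\bar\alpha^{-1}H^{d-2}J_2+H^d\le\bar\alpha^{-1}H^{d-2}(J_2+2^{-m})$. Therefore
\[
A^{(\ell)}[\bw]\ge\tfrac{13}{20}\,\bar\alpha H^{2-d}.
\]
The vortex $\bb=\bw_{z,\ell}$ with $z=H(\bm e_1+\bm e_2)$ belongs to $\mB_\ell$ and is supported in $[0,2H]^d$. Direct integration gives $(\bw,\bw)=\frac23H^{2-d}$, $(\bw,\bb)=-\frac13H^{2-d}$ and $(\bb,\bb)=\frac83H^{2-d}$. Both fields are divergence free, so Lemma~\ref{lem:coarse}(b) yields
\[
A^{(\ell)}[\bw+\bb/8]\le\mA[\bw+\bb/8]\le\tfrac58\,\bar\alpha H^{2-d}.
\]
By \eqref{eq:FR}, $R^{(\ell)}[\bw]\ge A^{(\ell)}[\bw]-A^{(\ell)}[\bw+\bb/8]$, and $\frac{13}{20}-\frac58=\frac1{40}$.
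\end{proof}

\subsection{The thresholds}

We can now prove the main results. For integers $\nu\ge2$ put
\[
p_\nu:=2+\frac2d\log_2\frac\nu2,\qquad p_*:=4-\frac2d ,
\]
so that $2^{\sigma(p_\nu)}=\nu^2$ and $2^{\sigma(p_*)}=4^d$. In the lower bounds of (a) and (b) below, the aggregates, the pivot preconditioners, the polynomials and $\Lambda$ may all depend on $L$ and on the coefficients.

\begin{theorem}\label{thm:main}
Let $1<p<\infty$ and $Q\ge1$. The following statements hold for both the multiplicative and the additive form.
\begin{enumerate}
\item[(a)] If $p\le p_\nu$, there is an admissible polynomial $q$ of degree $\nu-1$ such that the standard methods with $q_k=q$ satisfy $\varkappa\le C(\nu,Q)$ for all $L$, all $\beta\ge0$ and all $\alpha$ with $[\alpha]_p\le Q$. If $p<p_\nu$, then $q$ can be chosen independently of $Q$, and $\varkappa\le C(\nu)Q$.

\noindent If $p>p_\nu$, there are $\alpha\in\Ap_p$ and $\epsilon>0$ such that, for $\beta=1$ and all $L$, every admissible method with all $\nu_k\le\nu$ has $\varkappa\ge c(\nu)h^{-\epsilon}$.

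\item[(b)] If $p\le p_*$, there is an admissible sequence $(q_k)$ whose standard methods satisfy $\mW\le C(Q)N$ and $\varkappa\le C(Q)$ for all $L$, all $\beta\ge0$ and all $\alpha$ with $[\alpha]_p\le Q$. If $p<p_*$, then the sequence can be chosen independently of $Q$, with $\mW\le CN$ and $\varkappa\le CQ$.

\noindent If $p>p_*$, there are $\alpha\in\Ap_p$ and $\epsilon>0$ such that, for $\beta=1$ and all $L$, every admissible method has $\mW\sqrt\varkappa\ge cN^{1+\epsilon}$.

\item[(c)] Let $q$ be admissible, with $q\le q(0)$ on $[0,\Lambda]$. The standard methods with $q_k=q$ satisfy $\sup_L\varkappa<\infty$ for all $\alpha\in\Ap_p$ and $\beta\ge0$ if and only if $q(0)\ge2^{\sigma(p)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For every $\nu\ge1$ and $0<\varepsilon\le1/2$, Appendix~\ref{app} provides an admissible polynomial of degree $\nu-1$ with $q(0)\ge(1-\varepsilon)^2\nu^2$. Its $\Lambda$ does not depend on $\nu$. In the upper bounds let $\bar\rho=\rho$ if $p$ equals the threshold, and $\bar\rho=2^\sigma$ if $p$ is below it. Then $\rho\le\bar\rho$, and in the second case $\bar\rho$ is independent of $Q$.

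(a) For $p\le p_\nu$ we have $\bar\rho<\nu^2$. We choose $\varepsilon$ with $(1-\varepsilon)^2\nu^2>\bar\rho$. The sum in Proposition~\ref{prop:upper} is then bounded by a convergent geometric series.

For $p>p_\nu$ we have $p>2$, so $a+2-d\to\sigma>2\log_2\nu$ as $a\uparrow d(p-1)$. We fix $0\le a<d(p-1)$ with $\epsilon:=a+2-d-2\log_2\nu>0$ and apply \eqref{eq:lower}.

(b) For $p\le p_*$ we have $\bar\rho<4^d$. We choose $\varepsilon$ and an integer $n$ such that $\omega:=(1-\varepsilon)^24^{d(1-1/n)}>\bar\rho$. Let $\nu_k=1$ if $n$ divides $k$, and $\nu_k=2^d$ otherwise. Then $\nu_1\cdots\nu_k=2^{d(k-\lfloor k/n\rfloor)}$ and $\omega_1\cdots\omega_k\ge\omega^k$. Only two polynomials occur, so one $\theta$ serves all levels, and Proposition~\ref{prop:upper} bounds $\varkappa$. Since $N_{L-k}\le2\cdot2^{-dk}N$,
\[
\mW\le2N\sum_{k\ge0}2^{-d\lfloor k/n\rfloor}\le4nN .
\]
For $p>p_*$ we can fix $a$ with $3d-2<a<d(p-1)$. From \eqref{eq:lower} and $\mW\ge\nu_1\cdots\nu_L$ we get $\mW\sqrt\varkappa\ge ch^{-(a+2-d)/2}$. Here $(a+2-d)/2>d$, while $N\le Ch^{-d}$.

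(c) If $q(0)\ge2^\sigma$, then $q(0)>\rho$ for every $Q$, and Proposition~\ref{prop:upper} applies. Now let $q(0)<2^\sigma$, and note that $\bar\omega_k=q(0)$. For $p>2$ we use \eqref{eq:lower} with $a$ slightly below $d(p-1)$. For $p\le2$ we use Proposition~\ref{prop:layer} with $s$ slightly below $p-1$. In both cases $\alpha\in\Ap_p$ and $\varkappa$ grows geometrically with $L$.
\end{proof}

The $W$-cycle thus reaches the class $\Ap_2$. The next theorem shows that, under the standard normalization, the linear dependence on the characteristic is lost there.

\begin{theorem}\label{thm:cubic}
Consider admissible multiplicative methods with $\Lambda=1$ and standard aggregates, and let $Q\ge1$.
\begin{enumerate}
\item[(a)] The standard $W$-cycles with $q_k(x)=4(1-\varepsilon)(1-x)+\varepsilon$ and $\varepsilon=1/(6Q)$ satisfy $\varkappa\le CQ^3$ for all $L$, all $\beta\ge0$ and all $\alpha$ with $[\alpha]_2\le Q$.
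\item[(b)] For every $L\ge Q$ there is a coefficient $\alpha$, constant on the elements of $\mT_L$ and with $[\alpha]_2\le Q$, such that for $\beta=1$ every $W$-cycle has $\varkappa\ge cQ^3$. The polynomials and pivot preconditioners may depend on the level and on $\alpha$.
\item[(c)] There is a quadratic $q$, independent of $Q$, whose standard methods satisfy $\mW\le CN$ and $\varkappa\le CQ$ for all data as in {\rm(a)}. For every $L>m$ there is $\alpha$ with $[\alpha]_2\le Q$ such that, for $\beta=1$, every method with all $\nu_k\le\nu$ has $\varkappa\ge c(\nu)Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $\omega_k=\omega:=4-1/(2Q)$, and $\rho=4-1/Q$ by \eqref{eq:rho}. Hence $\sum_k(\rho/\omega)^k\le8Q$. By Appendix~\ref{app} we may take $\theta=24Q$. Proposition~\ref{prop:upper} gives the claim.

(b) Let $r=m+1$, with $m$ from Lemma~\ref{lem:share}. For $Q<2^{dr+1}$ the claim follows from $\varkappa\ge1$, with $\alpha=1$. Otherwise put $n=\lfloor2^{-dr-1}Q\rfloor\ge1$, so that $rn\le Q\le L$. Let $K_k=[0,2^kh]^d$, $\tau=2^{-m-drn}$ and $\alpha_i=2^{dri}\tau$, and define
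\[
\alpha=\begin{cases}
\tau/n&\text{on }K_0,\\
\alpha_i&\text{on }K_{ri}\setminus K_{r(i-1)},\quad 1\le i\le n,\\
\alpha_n&\text{outside }K_{rn}.
\end{cases}
\]

We first bound the characteristic. The weight is almost everywhere constant on each mesh cube other than $K_1,\dots,K_L$, and $\int_{K_{rn}}\alpha^{-1}\le2nh^d/\tau$. For $r(i-1)<k\le ri$ with $i\le n$, this gives
\[
\langle\alpha\rangle_{K_k}\langle\alpha^{-1}\rangle_{K_k}\le\alpha_i\,\frac{2n}{2^{dr(i-1)}\tau}=2^{dr+1}n\le Q .
\]
For $k>rn$ the product is at most $1+2n$. Hence $[\alpha]_2\le Q$.

Let $\bu=\bw_{0,L}$, so that $\mA[\bu]=\frac23(\tau/n)h^{2-d}$. For $1\le k<L$ put $R_k=R^{(L-k)}[I_{L-k}\bu]$. For each of the $n$ indices $k=ri-1$, Lemma~\ref{lem:share} applies with $H=2^kh$ and $\bar\alpha=\alpha_i=2^{d(k+1)}\tau$. It yields
\begin{equation}\label{eq:Rk}
R_k\ge\frac{2^d}{40}\,4^k\tau h^{2-d}\ge\frac3{20}\,n\,4^k\mA[\bu],\qquad k=r-1,\,2r-1,\,\dots,\,nr-1 .
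\end{equation}

Next we sharpen \eqref{eq:descent}. Each $q_k$ is affine, and \eqref{eq:adm} gives $e_k:=q_k(1)\in(0,1]$ and $q_k(\frac12)\le2$. Thus $q_k(0)\le4-e_k$, and so $q_k\le4-e_k$ on $[0,1]$. By Lemma~\ref{lem:basic}, the eigenspace of $X^{(L-k)}$ for $\lambda=1$ contains $\mB_{L-k}$. The component of $I_{L-k}\bu$ in that eigenspace therefore has energy at least $R_k$. Treating this component separately in \eqref{eq:spec}, we find
\[
\Phi_{k-1}\ge C_{22}[I_{L-k}\bu]\ge\frac{\Phi_k}{4-e_k}+\Big(\frac1{e_k}-\frac1{4-e_k}\Big)R_k\ge\frac{\Phi_k}{4-e_k}+\frac{2R_k}{3e_k}.
\]
Let $\pi_k=\prod_{j\le k}(1-e_j/4)$ and $\pi_0=1$. Since $e_k\pi_{k-1}=4(\pi_{k-1}-\pi_k)$, iteration gives
\[
\Phi_0\ge\sum_{k=1}^{L-1}\frac{2R_k}{3e_k\,4^{k-1}\pi_{k-1}}=\frac23\sum_{k=1}^{L-1}\frac{4^{-k}R_k}{\pi_{k-1}-\pi_k}.
\]
We keep only the $n$ indices in \eqref{eq:Rk}. The corresponding numbers $\pi_{k-1}-\pi_k$ are positive and have sum at most one. By the Cauchy--Schwarz inequality, their reciprocals have sum at least $n^2$. Hence $\Phi_0\ge\frac1{10}n^3\mA[\bu]$, and \eqref{eq:kappa} proves (b).

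(c) The upper bounds follow from Theorem~\ref{thm:main}(a), since $2<p_3$ and $3<2^d$. For the lower bound let $\alpha=2^{-m}/Q$ on $[0,h]^d$ and $\alpha=2^{-m}$ elsewhere, and let $\bu=\bw_{0,L}$. Lemma~\ref{lem:share} with $\ell=L-m$ gives $\Phi_m\ge R^{(L-m)}[I_{L-m}\bu]\ge cQ\mA[\bu]$. By Lemma~\ref{lem:basic}, $\varkappa\ge c\nu^{-2m}Q$.
\end{proof}

\begin{remark}
The failure for $p>p_\nu$ is not confined to a bounded number of outliers. Take $a$ and $\epsilon$ as in the proof of Theorem~\ref{thm:main}(a), and $k=\lceil L/2\rceil$ in Proposition~\ref{prop:lower}. The resulting weights have uniformly bounded $\Ap_p$ characteristic, and at least $c\sqrt N$ eigenvalues are at most $C(a)\Lambda h^{\epsilon/2}$.
\end{remark}

\begin{remark}
The classical sufficient condition for the additive form is $\nu>\sqrt{(1+\gamma)/(1-\gamma)}$. With the CBS bounds of \cite{Tomar} it excludes $\nu=2$, yet additive $W$-cycles were observed there to behave optimally. Theorem~\ref{thm:main}(a) proves that a suitably scaled additive $W$-cycle is of optimal order, for constant coefficients and for every $\alpha\in\Ap_2$.
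\end{remark}

\section{Algorithmic aspects}
\label{sec:Alg}

The upper bounds need no new algorithm. One runs the linear AMLI recursion of \cite[Algorithms~1--3]{Tomar}, with the polynomial $q_k$ in step $k$ and with $c_dD$ in place of the incomplete factorization of $B_{11}$. The differences used in \cite{Tomar} are mutually orthogonal on each face, so $D$ is diagonal in that basis.

Given the fine element matrices and the integrals of $\alpha$ over the fine elements, the setup takes $O(N)$ arithmetic operations. Each coarse element matrix comes from an elimination of fixed size, and the numbers $\alpha(G)$ are obtained by summation. One application of the preconditioner takes $O(\mW)$ operations. Strictly below a threshold, the choice of polynomials requires only $p$ and $d$. At the threshold it also requires an upper bound for $[\alpha]_p$. It never requires information about $\beta$.

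\section{Examples}
\label{sec:Ex}

The statements in this section follow from Section~\ref{sec:AMLI} and do not rely on experiments. Table~\ref{tab} lists the thresholds for the cycles of linear cost in two and three dimensions.

\begin{table}[ht]
\caption{Largest $p$ for which every $\alpha\in\Ap_p$ can be handled (decimals are rounded)}
\label{tab}
\begin{tabular}{|c|cccccc|c|}
\hline
degree $\nu$&2&3&4&5&6&7&variable\\
\hline
$d=2$&2&2.585&--&--&--&--&3\\
$d=3$&2&2.390&2.667&2.881&3.057&3.205&$10/3$\\
\hline
\end{tabular}
\end{table}

\begin{example}
Let $\alpha=\operatorname{dist}(x,\Z^d)^a$ with $a\ge0$, and $\beta=1$.
\end{example}

Some $W$-cycle has bounded condition number if $a<d$, and no admissible one does if $a>d$. Some cycle is of optimal order if $a<3d-2$, and no admissible one is if $a>3d-2$. In the plane, $a=3$ forces $\varkappa\ge c/h$ for all admissible $W$-cycles, while degree three is of optimal order. For $a=5$, all admissible methods have $\mW\sqrt\varkappa\ge cN^{5/4}$.

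\begin{example}\label{ex:poly}
Take a standard multiplicative method with the Chebyshev polynomial of \cite[Appendix]{Tomar} for $b=0$, namely $q(x)=2/s-x/s^2$. Here $s^2=5/8$ for $d=2$, and $s^2=1/2$ for $d=3$.
\end{example}

This polynomial is decreasing and admissible with $\Lambda=1$. By Theorem~\ref{thm:main}(c), it gives a bounded condition number for every $\alpha\in\Ap_p$ and $\beta\ge0$ exactly when $p\le\log_2(2/s)$. This limit is about $1.339$ for $d=2$ and equals $3/2$ for $d=3$. Taking $q_1=1$, as is done in \cite{Tomar}, changes only the constants in Propositions~\ref{prop:upper}--\ref{prop:layer}.

\begin{example}\label{ex:jump}
Let $\alpha=1$. Let $\beta=0$ for $x_2<1/2$ and $\beta=1$ elsewhere, and use standard aggregates.
\end{example}

The field $\bu$ in the proof of Proposition~\ref{prop:layer} satisfies $I_j\bu-I_{j-1}\bu\in\mB_j$ for $j\ge2$. Hence $A^{(1)}[I_1\bu]\le\mA[\bu]\le h$ by Lemma~\ref{lem:coarse}(b). The CBS constant of the last coarsening step therefore obeys
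\[
1-\gamma^2=\min_{\bv\in\mV_1,\ I_0\bv\ne0}\frac{A^{(1)}[\bv]}{A^{(0)}[I_0\bv]}\le256\,h .
\]
Thus the uniform CBS bounds of \cite{Tomar} do not survive a single jump of $\beta$ inside a coarsest element. By Proposition~\ref{prop:layer}, the multiplicative $V$-cycle has $\varkappa\ge1/(256h)$. Nevertheless, the $W$-cycle of Example~\ref{ex:poly} remains of optimal order.

\section{Conclusion}
\label{sec:Concl}

On uniform cubic meshes, admissible linear first-reduce AMLI tolerates an arbitrary coefficient $\beta\ge0$, and its tolerance for $\alpha$ ends at an explicit point of the Muckenhoupt scale. This point is $\Ap_2$ for the $W$-cycle and $\Ap_{4-2/d}$ for cycles of linear cost. Other polynomials, exact pivot solves and adapted aggregates do not move either limit. Our lower bounds concern the condition number within this family of methods. They are not lower bounds for the number of conjugate gradient steps, and they do not cover nonlinear AMLI, additional smoothers, or coarse spaces with several unknowns per face.

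\appendix
\section{Choice of the polynomial $q$}
\label{app}

Let $T_\nu$ be the Chebyshev polynomial of degree $\nu\ge1$, let $0<\varepsilon\le1/2$, and put
\[
\hat q(x)=(1-\varepsilon)\,\frac{1-T_\nu(1-2x)}{2x}+\varepsilon .
\]
On $[0,1]$ we have $\hat q\ge\varepsilon$ and $x\hat q(x)\le1$. Since $T_\nu'(1)=\nu^2$, we also have $\hat q(0)=(1-\varepsilon)\nu^2+\varepsilon\ge1$.

In the multiplicative case we take $q=\hat q$ and $\Lambda=1$. Then
\[
\frac1{xq(x)}-\frac1{xq(0)}=\frac{q(0)-q(x)}{xq(x)q(0)}\le\frac1\varepsilon\max_{[0,1]}|q'| .
\]
For $\nu=2$ we obtain $q(x)=4(1-\varepsilon)(1-x)+\varepsilon$, and \eqref{eq:theta} holds with $\theta=4/\varepsilon$.

In the additive case we take $q(x)=(1-\varepsilon)\hat q(\varepsilon x)$ and $\Lambda=1/\varepsilon$. Then $0<xq(x)\le(1-\varepsilon)/\varepsilon=\Lambda-1$ on $(0,\Lambda]$. In both cases $q(0)\ge(1-\varepsilon)^2\nu^2$.

\end{document}
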